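# The limits of the achievable region proof for countably many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frostig and Weiss used sample path arguments to carry the achievable region proof of Gittins' theorem over to bandits with countably many states. We ask what the generalized conservation laws imply by themselves, for countably many classes and bounded rewards. We prove that an index rule is optimal whenever all coefficients of the laws lie in an interval $[1,K]$. Three constructions show how far this can be taken.

1. Among bounds on the coefficients that are imposed class by class, only uniform bounds guarantee an optimal priority policy.
2. For rewards in $[0,1]$, the worst case error of $L$ priority levels with arbitrary tie breaking, or of a linear program that keeps $L$ of the laws, is of order exactly $K/(K+L)$. The lower bound comes from a branching bandit.
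3. For every $K>1$, the laws may fail to determine the performance of a priority order, and mixtures of priority policies, one for each order, may fail to cover the achievable region.

keywords: Gittins index; conservation laws; extended polymatroids; branching bandits; infinite linear programming

ams classification: 90B36; 90C05; 90C27; 90C40

## 1 Introduction

Suppose that a controller divides effort among the classes of a countable set $E$. Each policy produces a performance vector $x=(x_i)_{i\in E}\ge0$, and $\mathcal X$ denotes the set of these vectors. Given a bounded reward vector $R$, the controller seeks

$$V^*=\sup_{x\in\mathcal X}R\cdot x .$$

A *priority order* is a linear order $\prec$ of $E$, where $i\prec j$ means that $j$ is preferred. It need not be a well ordering. A set $S$ is a *lower set* if $j\in S$ and $i\prec j$ imply $i\in S$.

For each $S\subseteq E$ let there be given coefficients $A_i^S>0$, $i\in S$, and a number $b(S)\ge0$. Write $a^S$ for the vector equal to $A_i^S$ on $S$ and to $0$ elsewhere, and put

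$$x(S)=\sum_{i\in S}x_i,\qquad \sigma_x(S)=a^S\cdot x-b(S).$$

We normalize so that $A_i^E=1$, $b(E)=1$ and $b(\emptyset)=0$. The inequality $\sigma_x(S)\ge0$ is the *law* of $S$, and $S$ is *tight* for $x$ if equality holds. We call $(\mathcal X,A,b)$ a *system* if it obeys the generalized conservation laws of Bertsimas and Niño-Mora [1]:

**(C1)** Every $x\in\mathcal X$ has $x(E)=1$ and satisfies the law of every $S\subseteq E$.

**(C2)** For every priority order there is an $x\in\mathcal X$ for which all lower sets are tight.

Let $P\supseteq\mathcal X$ be the set of all nonnegative vectors that meet the constraints in (C1). A *priority vector* of an order is any $x\in P$ for which all its lower sets are tight. The system is *$K$-bounded* if $1\le A_i^S\le K$ for all $i\in S\subseteq E$.

For finite $E$, (C1) and (C2) imply that an index rule is optimal and that $P$ is the convex hull of the priority vectors [1]. Frostig and Weiss [6, Section 4] gave a linear programming proof of index optimality for one family of countable systems, the multiarmed bandits. With discount factor $\alpha$, and with $x$ and $b$ multiplied by $1-\alpha$, these are $K$-bounded for $K=1/(1-\alpha)$ [6, Theorem 3.2].

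Their proof takes the index from optimal stopping. It also uses the monotonicity of $A_i^S$ in $S$ and a summation identity proved along sample paths [6, Proposition 4.2]. We first show that boundedness can replace all of this.

**Theorem 1.1** *For every $K$-bounded system and bounded $R$ there is a function $\nu:E\to\mathbb R$, depending only on $A$ and $R$, with the following property. If $\prec$ is an order in which $\nu(i)<\nu(j)$ implies $i\prec j$, then every priority vector of $\prec$ maximizes $R\cdot x$ over $P$.*

Our main purpose is to find the limits of this theorem. The first concerns its hypothesis.

**Theorem 1.2** *Let $E$ be countably infinite and let $0<l_i\le1\le u_i<\infty$ for $i\in E$. The following are equivalent.*

*(a) In every system with $l_i\le A_i^S\le u_i$ for all $i\in S\subseteq E$, and for every bounded $R$, some priority vector in $\mathcal X$ attains $V^*$.*

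*(b) $\inf_i l_i>0$ and $\sup_i u_i<\infty$.*

The second concerns finite approximation. An *$L$-level rule* is a chain $E\supseteq S_1\supseteq\dots\supseteq S_{L-1}$, read as the instruction to prefer classes outside $S_k$ to classes in $S_k$. Its *loss* is the supremum of $V^*-R\cdot x$ over those $x\in\mathcal X$ for which every $S_k$ is tight.

An *$L$-law relaxation* maximizes $R\cdot x$ subject to $x\ge0$, $x(E)=1$ and the laws of $L-1$ further sets, which need not be nested. Its *excess* is its value minus $V^*$.

**Theorem 1.3** *Let $K>1$ and let $L\ge1$ be an integer.*

*(a) For every $K$-bounded system with rewards in $[0,1]$, there are an $L$-level rule and an $L$-law relaxation whose loss and excess are at most $K/(K+L-1)$.*

*(b) There is a $K$-bounded system with rewards in $[0,1]$ in which every $L$-level rule has loss, and every $L$-law relaxation has excess, at least $K/(10(K+L))$. It is a branching bandit with finitely many classes, a random initial state and discount factor $1-1/K$.*

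The third concerns the shape of the achievable region. If $K=1$, an order has exactly one priority vector, namely $x_i=b(\{j:j\preceq i\})-b(\{j:j\prec i\})$. No larger $K$ guarantees this.

**Theorem 1.4** *For every $K>1$ there is a $K$-bounded system in which $\mathcal X$ contains a nondegenerate segment of priority vectors of a single order. Moreover, however one selects a priority vector $x^\prec\in\mathcal X$ for each order, some point of $\mathcal X$ is not the expectation of $x^\prec$ under any random choice of $\prec$.*

Section 2 gives a version of Klimov's algorithm that terminates on any countable set, and proves Theorem 1.3(a). Section 3 proves Theorem 1.1, using a continuity property established in Appendix A. Section 4 contains the examples, and Section 5 discusses them.

**bibliographic note:** Extended polymatroids and their greedy algorithm go back to Klimov [9] and Tsoucas [13], and their use for bandits to [1]. The case $K=1$ is that of polymatroids [5]. On infinite sets it belongs to the theory of capacities and convex games [3, 4, 12], and we claim no novelty for it. In that setting Schmeidler [12] related countable additivity of the core to continuity of the game, a precursor of Proposition 3.1 below. Bounding a loss by a weighted sum of slacks, as we do in (2.2), is an idea of Glazebrook and Garbe [7]. Niño-Mora [11] treats countable state restless bandits by partial conservation laws for threshold policies. Branching bandits were introduced by Weiss [14]. We know of no earlier treatment of (C1) and (C2) for countable $E$ with general coefficients.

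## 2 Preliminary: Klimov's algorithm with a fixed step

Throughout this section the system is $K$-bounded. Klimov's algorithm subtracts from a cost vector the largest possible multiple of $a^S$, and then deletes from $S$ a class whose cost has reached zero. On an infinite set there may be no such class. We fix the step length instead, and delete all classes whose cost has become small.

**Proposition 2.1** *Let $0\le c_i\le C$ for $i\in E$, where $C>0$. Let $L\ge1$ and $\delta=C/(K+L-1)$. There are sets $\{i:c_i>0\}\supseteq S_1\supseteq\dots\supseteq S_{L-1}$, not depending on $b$, such that*

$$c=\delta\sum_{k=1}^{L-1}a^{S_k}+\rho,\qquad 0\le\rho_i\le K\delta. \tag{2.1}$$

**Proof.** Put $c^0=c$, and for $k=1,\dots,L-1$ put

$$S_k=\{i:c_i^{k-1}\ge K\delta\},\qquad c^k=c^{k-1}-\delta a^{S_k}.$$

The vectors $c^k$ are nonnegative because $A_i^S\le K$. They decrease, so the sets are nested. Let $\rho=c^{L-1}$. If $i$ is missing from some $S_k$, then $\rho_i<K\delta$. Otherwise $A_i^S\ge1$ gives $\rho_i\le C-(L-1)\delta=K\delta$. ■

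Put $\beta=\delta\sum_kb(S_k)$. By (2.1), every $y\ge0$ that satisfies the laws of the sets $S_k$, and every $x\in P$, obey

$$c\cdot y\ge\beta,\qquad c\cdot x\le\beta+\delta\sum_{k=1}^{L-1}\sigma_x(S_k)+K\delta. \tag{2.2}$$

**Proof of Theorem 1.3(a).** Take $c=1-R$ and $C=1$. By (2.2), the relaxation that keeps the laws of the $S_k$ has value at most $1-\beta$. Every $x\in\mathcal X$ for which these sets are tight earns at least $1-\beta-K\delta$. Such an $x$ exists by (C2), and $V^*$ lies between its reward and the value of the relaxation. ■

**Corollary 2.2** *Let $c\ge0$ be bounded and vanish outside $S$, and let $\epsilon>0$. There is an order of $S$ with the following property. Extend it in any way to an order of $E$ in which $S$ is a lower set, and let $z$ be a priority vector of the extension. Then $c\cdot z\le c\cdot y+\epsilon$ for every $y\ge0$ that satisfies the laws of all subsets of $S$.*

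**Proof.** Choose $L$ with $K\delta\le\epsilon$, order $S$ so that all the $S_k$ are lower sets, and apply (2.2). ■

## 3 The index theorem

We now let the step length tend to zero. The difficulty is that $a^S$ and $b(S)$ are not assumed to be continuous, or even measurable, functions of $S$. Nevertheless the laws force the slack to be continuous wherever it vanishes. Write $T_n\to S$ when the indicators of the sets converge pointwise.

**Proposition 3.1** *In a $K$-bounded system, let $x\in P$ and $\sigma_x(S)=0$. If $T_n\to S$, then $\sigma_x(T_n)\to0$.*

We postpone the proof to Appendix A.

**Proof of Theorem 1.1.** Since $x(E)=1$ on $P$, we may assume that $0\le R_i\le1$. For each $L$ apply Proposition 2.1 to $c=1-R$ with $C=1$, obtaining a step $\delta_L$ and sets $S_k^L$. Define

$$\mu_L(i)=\delta_L\,\#\{k:i\in S_k^L\}\in[0,1].$$

The set $\{\mu_L>v\}$ equals $S_k^L$ when $(k-1)\delta_L\le v<k\delta_L$, and it is empty when $v\ge(L-1)\delta_L$. Hence (2.2) gives, for $x,y\in P$,

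$$R\cdot y-R\cdot x\le\int_0^1\sigma_x(\{\mu_L>v\})\,dv+K\delta_L. \tag{3.1}$$

As $E$ is countable, $\mu_L$ converges pointwise along a subsequence to some $\mu$. Put $\nu=1-\mu$. This construction involves only $A$ and $R$.

Let $x$ be a priority vector of an order consistent with $\nu$. Each $\{\mu>v\}$ is a lower set, and so is tight for $x$. For $v$ outside the countable range of $\mu$, we have $\{\mu_L>v\}\to\{\mu>v\}$ along the subsequence. By Proposition 3.1 the integrand in (3.1) tends to zero for almost every $v$. It lies in $[0,K]$, so bounded convergence gives $R\cdot y\le R\cdot x$. ■

## 4 The examples

### 4.1 First Example: Expiring Offers

**Proof of Theorem 1.2.** If (b) holds, divide the law of each proper subset by $\inf_i l_i$. The system becomes $K$-bounded, and (a) follows from Theorem 1.1 and (C2).

For the converse we construct systems on a suitable infinite subset $E_0\subseteq E$. To extend such a system to $E$, give the other classes performance $0$ and coefficients $1$. On the classes of $E_0$, let $S$ have the coefficients and right hand side of $S\cap E_0$.

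Write $e_i$ for the unit vectors and put $t_n=\frac12-2^{-n}$ for $n\ge1$. In both constructions $x_i$ is the time that a machine spends on class $i$ during $[0,1]$. Randomized policies are allowed.

*Case 1: $\inf_i l_i=0$.* Choose distinct classes, named $0,1,2,\dots$, with $l_n\le2^{-n-1}$ for $n\ge1$. The machine starts on class $0$. At time $t_n$, and only then, it is offered class $n$. If it accepts, it stays on class $n$ until time $1$. The deterministic policies give the vectors

$$t_ne_0+(1-t_n)e_n\quad(n\ge1),\qquad\text{and}\qquad e_0 .$$

A priority policy accepts the first offer $n$ with $n\succ0$, if there is one.

For $0\notin S$ take the law $x(S)\ge0$. It is tight when $S$ is a lower set, since classes ranked below $0$ receive no time. For $0\in S\ne E_0$, let $m$ be the smallest class missing from $S$, and take the law

$$x_0+\sum_{1\le n<m}\frac{t_m-t_n}{1-t_n}\,x_n+\sum_{n\in S,\ n>m}x_n\ \ge\ t_m. \tag{4.1}$$

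Equality holds if an offer $n\le m$ is accepted. Otherwise $x_0>t_m$, so the law is valid. If $S$ is a lower set, then $m\succ0$, and the priority policy accepts some $n\le m$. This proves (C1) and (C2).

Class $0$ always has coefficient $1$, and class $n\ge1$ has coefficients in $[2^{-n-1},1]$. Let $R_0=0$ and $R_n=t_n/(1-t_n)$. Accepting offer $n$ earns $t_n$, and accepting none earns $0$. Thus $V^*=\frac12$, and no policy attains it.

*Case 2: $\sup_i u_i=\infty$.* Choose distinct classes $*,0,1,2,\dots$ with $u_*,u_0\ge2$ and $u_n\ge1+2^{n-1}$ for $n\ge1$. Offers arrive as before, but an accepted class now runs only until time $\frac12$. The second half of the period is given either to class $0$ or, provided that some offer was accepted, to class $*$. A priority policy treats offers as before, and uses $*$ when it is available and $*\succ0$.

For $0\notin S$ take the law $x(S)\ge0$, as in Case 1. Suppose that $0\in S$ and that some positive integer is missing from $S$, and let $m$ be the smallest one. With $I=1$ if $*\in S$ and $I=0$ otherwise, take twice the inequality

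$$x_0+Ix_*+\sum_{1\le n<m}(1-2^{n-m})x_n+\sum_{n\in S,\ n>m}x_n\ \ge\ t_m+\tfrac12I. \tag{4.2}$$

The first half of the period contributes at least $t_m$ to the left side, with equality if an offer $n\le m$ is accepted. If $I=1$, the second half contributes $\frac12$. If $I=0$, its contribution is nonnegative, and is zero when $*$ is used. So (4.2) is valid, and it is tight when $S$ is a lower set. After doubling, its coefficients lie in $[1,2]$.

The only remaining proper subset is $E_0\setminus\{*\}$. For it take the law

$$x_0+\sum_{n\ge1}(1+2^{n-1})x_n\ \ge\ 1. \tag{4.3}$$

The left side is $1$ if no offer is accepted or if $*$ is used, and it is $\frac32$ otherwise. So (4.3) is valid, and it is tight when $*\succ0$. This proves (C1) and (C2), with $1\le A_i^S\le u_i$.

Let $R_*=1$, $R_0=\frac12$ and $R_n=0$ for $n\ge1$. Accepting offer $n$ and then using $*$ earns $\frac12+\frac12t_n$. Every other deterministic policy earns at most $\frac12$. Thus $V^*=\frac34$, and again it is not attained. ■

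### 4.2 Second Example: A Branching Ladder

**Proof of Theorem 1.3(b).** Put

$$\alpha=1-\frac1K,\qquad n=2(L+\lceil K\rceil),\qquad h=\frac1{n+K-1}\ge\frac1{3(K+L)},$$

and let $E=\{1,\dots,n+1\}$. Initially there is one arm of each class $1,\dots,r$, where $r$ is uniform on $\{1,\dots,n\}$. One arm is activated at each time $t=0,1,\dots$. An activated arm remains available, and if its class is $j\le n$ it also produces an arm of class $j+1$. Let $x_j$ be $1-\alpha$ times the expected discounted number of activations of class $j$. The rewards are

$$R_j=(j-1)h\quad(j\le n),\qquad R_{n+1}=1.$$

*Step 1: The laws.* For $S\ne E$, let $m=m(S)\ge0$ be the largest integer with $\{1,\dots,m\}\subseteq S$. Put $b(S)=m/n$. For $j\in S$, put $A_j^S=K$ if $j\le n$ and $j+1\notin S$, and $A_j^S=1$ otherwise.

Suppose that $r\le m$, and let $T\le\infty$ be the first time class $m$ is activated. Only classes smaller than $m$ are activated before $T$. Such a sample path therefore contributes to $a^S\cdot x$ at least

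$$(1-\alpha)\sum_{t<T}\alpha^t+K(1-\alpha)\alpha^T=1.$$

If the policy prefers $E\setminus S$ to $S$, the contribution is exactly $1$, because class $m+1\notin S$ is available at all times after $T$. If $r>m$, the contribution is nonnegative, and it is zero for such a policy. Since $r\le m$ has probability $m/n$, (C1) and (C2) hold.

*Step 2: The optimal value.* The rewards increase with the class, and no class larger than $r+t$ can be present at time $t$. So it is optimal always to activate the largest class present. The resulting value $v_r$ satisfies $v_{n+1}=1$ and $v_r=R_r/K+\alpha v_{r+1}$. Substitution verifies that

$$v_r=(r+K-2)h,\qquad V^*=\frac1n\sum_{r=1}^nv_r. \tag{4.4}$$

*Step 3: Rules with $L$ levels.* Break ties within each level in favor of smaller classes. The resulting priority policy makes every set of the chain tight.

Call $r$ a *record* if its level is strictly preferred to the levels of all smaller classes. There are at most $L$ records. If the initial $r$ is not a record, the policy activates one class $j<r$ forever, because doing so produces no new class. It then earns at most $(r-2)h=v_r-Kh$. At least half of the initial values are not records, so the loss is at least

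$$\frac{Kh}2\ge\frac K{6(K+L)}.$$

*Step 4: Relaxations with $L$ laws.* Let $J$ be the set of positive values of $m(S)$ among the proper subsets whose laws are kept. Then $|J|<L$. A probability vector $x$ is feasible for the relaxation provided that

$$F_m(x):=x_1+\dots+x_{m-1}+Kx_m\ge m/n\qquad(m\in J).$$

Define probability vectors by $\xi^{n+1}=e_{n+1}$ and, for $j=n,\dots,1$,

$$\xi^j=\begin{cases}e_j/K+\alpha\xi^{j+1},&j\in J,\\ \xi^{j+1},&j\notin J.\end{cases}$$

For $m\in J$ we have $F_m(\xi^m)=1$, and downward induction gives $F_m(\xi^r)=1$ for all $r\le m$. Hence $x=\frac1n\sum_{r\le n}\xi^r$ is feasible.

Put $g_j=R\cdot\xi^j-v_j$. Then $g_{n+1}=0$, while $g_j=\alpha g_{j+1}$ for $j\in J$ and $g_j=g_{j+1}+h$ for $j\notin J$. It follows that

$$g_r\ge h\sum_{r\le j\le n,\ j\notin J}\alpha^{j-r},\qquad R\cdot x-V^*=\frac1n\sum_{r=1}^ng_r\ge\frac{Kh}n\sum_{j\le n,\ j\notin J}(1-\alpha^j).$$

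At least $n/2$ of the indices in the last sum satisfy $j\ge K$, and for these $\alpha^j\le e^{-1}$. The excess is therefore at least $(1-e^{-1})Kh/2\ge K/(10(K+L))$. ■

### 4.3 Third Example: An Order Without a Lowest Class

For a finite order, the priority vector is found by solving the tight laws from the lowest class upward. Without a lowest class, the solution may depend on a boundary value at infinity. To keep this dependence from dying out, we build a finite block that amplifies a signal while its coefficients stay close to $1$. We then join infinitely many blocks.

**Proof of Theorem 1.4.** *Step 1: One block.* Let $q=\sqrt K$, and choose an even $M\ge4$ so large that

$$w:=(q-1)q^{M-2}\ge\frac2{q-1}.$$

For $1\le k<M$, let $(U_k,V_k)=(q^k,q^{k-1})$ if $k$ is even, and $(U_k,V_k)=(q^{k-1},q^k)$ if $k$ is odd. Let $U_M=V_M=q^{M-1}$. Both sequences are nondecreasing. For $z=(z_0,\dots,z_M)$ and $1\le k\le M$ define

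$$\Lambda_k(z)=\frac1{U_k}\sum_{i\le k,\ i\text{ even}}z_i+\frac1{V_k}\sum_{i\le k,\ i\text{ odd}}z_i .$$

Given an order of $\{0,\dots,M\}$ and an input $f\in[0,1]$, the *greedy vector* is constructed as follows. Start from $z=(f,0,\dots,0)$. For $k=1,\dots,M$, increase the coordinate that has highest priority among $0,\dots,k$ until $\Lambda_k(z)=1$.

Each increase is nonnegative. Indeed, before step $1$ we have $\Lambda_1=f\le1$, and before step $k\ge2$ we have $z_k=0$ and so $\Lambda_k\le\Lambda_{k-1}=1$. The greedy vector is continuous in $f$ and has the following properties.

(i) *It satisfies $z\ge0$, $z_0\ge f$, $\Lambda_k\ge1$ for all $k$, $\Lambda_M=1$ and $z_M\le w$.* Only the last claim needs proof. Just before step $M$, the even coordinates have a sum $p\le U_{M-1}$. If $z_M$ is increased, it becomes $p(U_M/U_{M-1}-1)\le w$.

(ii) *Let $S$ be a lower set, and let $k\ge-1$ be the largest integer with $\{0,\dots,k\}\subseteq S$. Then $z_i=0$ for all $i\in S$ with $i>k$. Also $z_0=f$ if $k=0$, and $\Lambda_k=1$ if $k\ge1$.* This holds because $k+1\notin S$ competes in every step after step $k$, so those steps increase only coordinates outside $S$.

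(iii) *For the order $0\prec1\prec\dots\prec M$, the greedy vector is the unique solution of $z_0=f$, $\Lambda_1=\dots=\Lambda_M=1$. It has $z_M=wf$, and all its coordinates are positive if $0<f<1$.* Indeed, in this solution the even and the odd coordinates up to $k$ sum to $fU_k$ and $(1-f)V_k$.

*Step 2: Joining the blocks.* The classes are the pairs $(t,i)$ with $t\ge1$ and $0\le i\le M$, except that $(t,0)$ and $(t+1,M)$ are two names for one class. Let $\beta_t=1-2^{-t}$. For an array $(z^t)_{t\ge1}$ of block vectors put

$$f_t=\tfrac12+\beta_t\left(\frac{z_M^{t+1}}w-\tfrac12\right). \tag{4.5}$$

Call the array *admissible* if every $z^t$ satisfies the relations in (i) with $f=f_t$. In that case $0<f_t<1$.

Let $\kappa_t=2^{-t}/U_M$. An admissible array defines a vector $x$, in which each class receives the sum of $\kappa_tz_i^t$ over its one or two names. Let $\mathcal X$ be the convex set of all these vectors. Since $\Lambda_M(z^t)=1$, we have $x(E)=\sum_t2^{-t}=1$.

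*Step 3: The laws.* Put $\gamma_t=2\beta_t/w\le q-1$ and $\theta_t=1/(1+\gamma_t)$. For $S\subseteq E$, let $k=k_t(S)\ge-1$ be the largest integer with $(t,0),\dots,(t,k)\in S$. Define

$$\Phi_t^S=\sum_{i>k,\ (t,i)\in S}z_i^t+\begin{cases}0,&k=-1,\\ \theta_t(z_0^t-f_t),&k=0,\\ U_k(\Lambda_k(z^t)-1),&k\ge1.\end{cases}$$

Every term is nonnegative on admissible arrays. We claim that

$$\sum_t\kappa_t\Phi_t^S=a^S\cdot x-b(S) \tag{4.6}$$

for coefficients $A_i^S\in[1/q,q]$ and a constant $b(S)\in[0,1]$.

Only variables that belong to classes in $S$ occur on the left. For a class with a single name, the coefficient of $\kappa_tz_i^t$ is $1$ or $U_k/V_k\in[1/q,q]$. For a shared class $(t,0)=(t+1,M)$ in $S$, we must check that its two parts get the same coefficient.

The part $\kappa_{t+1}z_M^{t+1}$ always has coefficient $1$ in $\kappa_{t+1}\Phi_{t+1}^S$. If $k_t\ge1$, it occurs nowhere else, and $\kappa_tz_0^t$ also has coefficient $1$. If $k_t=0$, then $\kappa_tz_0^t$ has coefficient $\theta_t\in[1/q,1]$. By (4.5) and $\kappa_t=2\kappa_{t+1}$, the total coefficient of $\kappa_{t+1}z_M^{t+1}$ is then $1-\theta_t\gamma_t=\theta_t$.

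The constant subtracted in $\kappa_t\Phi_t^S$ lies in $[0,2^{-t}]$. This proves (4.6), and with it (C1). For $S=E$ all coefficients are $1$ and $b(E)=1$. Multiplying the other laws by $q$ puts all coefficients in $[1,K]$.

*Step 4: Priority vectors.* Fix an order of $E$. Given $(f_t)\in[0,1]^{\mathbb N}$, let $z^t$ be the greedy vector with input $f_t$ for the order induced on block $t$. The first $n$ equations (4.5) can be solved by choosing $f_{n+1}$ arbitrarily and computing $f_n,\dots,f_1$. These solution sets are compact and decrease with $n$, so all the equations have a common solution. By (i) it gives an admissible array. By (ii), $\Phi_t^S=0$ for every $t$ and every lower set $S$. This proves (C2).

*Step 5: The segment.* Let $\prec^*$ be the order in which $(t,0)\prec^*\dots\prec^*(t,M)$ for all $t$. By (iii), equation (4.5) for this order reads $f_t-\frac12=\beta_t(f_{t+1}-\frac12)$. It has the solutions

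$$f_t=\tfrac12+s\prod_{u\ge t}\beta_u,\qquad -\tfrac12\le s\le\tfrac12.$$

They give priority vectors $x^{(s)}\in\mathcal X$ that are affine in $s$. These vectors are distinct, because the product is positive and class $(1,M)$ receives $\kappa_1wf_1$.

*Step 6: Mixtures.* Let $x\in\mathcal X$ be a priority vector of $\prec^*$, and take an admissible array that defines it. Tightness of the lower sets gives $z_0^t=f_t$ and $\Lambda_k(z^t)=1$ for all $t$ and $k$. By (iii), every $z_i^t$ is positive.

Any other order $\prec$ has $(t,i)\prec(t,j)$ for some $t$ and some $j<i$. Its lower set $S$ with top element $(t,i)$ has $k_t(S)<i$, so $\Phi_t^S\ge z_i^t>0$. Thus $x$ is a priority vector of no order except $\prec^*$.

Now suppose that $x^{(s)}$ is the expectation of $x^\prec$ for a random order $\prec$. Slacks are nonnegative, and $\prec^*$ has only countably many lower sets. So almost surely all these sets are tight for $x^\prec$, which forces $\prec$ to equal $\prec^*$. Hence $x^{(s)}=x^{\prec^*}$, and this holds for at most one $s$. ■

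## 5 Discussion

### 5.1 Comments on boundedness

The bound $1\le A_i^S\le1/(1-\alpha)$ is the only property of the bandit coefficients that an index theorem needs. By Theorem 1.2 it cannot be replaced by bounds that diverge along the classes, however slowly. In Case 2 of Section 4.1, a single law with unbounded coefficients is enough to destroy the conclusion.

In both cases of that section it is the attainment of $V^*$ that fails. Approximate optimality survives under a much weaker hypothesis.

**Proposition 5.1** *Suppose that each vector $a^S$ of a system is bounded, not necessarily uniformly in $S$. For every bounded $R$ and $\epsilon>0$ there is an order whose priority vectors earn at least $\sup_{x\in P}R\cdot x-\epsilon$.*

**Proof.** Let $c=\sup_iR_i-R$. We list the classes from the top by transfinite recursion. At stage $\xi$, let $T_\xi$ be the set of classes not yet listed, and put

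$$c^\xi=c-\sum_{\eta<\xi}y_\eta a^{T_\eta},\qquad y_\xi=\inf_{i\in T_\xi}c_i^\xi/A_i^{T_\xi}.$$

Nonnegativity of $c^\xi$ is preserved at both successor and limit stages. Since $a^{T_\xi}$ is bounded, some $i\in T_\xi$ has $c_i^\xi-y_\xi A_i^{T_\xi}\le\epsilon$. List it next.

The recursion ends at a countable ordinal, with $c=\sum_\xi y_\xi a^{T_\xi}+\rho$ and $0\le\rho_i\le\epsilon$. Every $x\in P$ has $c\cdot x\ge\sum_\xi y_\xi b(T_\xi)$. A priority vector of the resulting order exceeds this bound by at most $\epsilon$. ■

We have not settled whether Proposition 5.1 remains true when individual laws may have unbounded coefficients.

### 5.2 Comments on the number of levels

Katehakis and Veinott [8] showed that in an ordinary bandit, always activating an arm whose index is within $\epsilon$ of the largest loses at most $\epsilon$ in our normalization; see also [6, Section 5.2.2]. For rewards in $[0,1]$, therefore, $\lceil1/\epsilon\rceil$ levels suffice at every discount factor.

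Theorem 1.3 shows that this does not extend to branching bandits, although their laws have coefficients in the same range. For them the worst case number of levels is of order $1/(\epsilon(1-\alpha))$ for small $\epsilon$. Up to a constant factor, the fixed step algorithm of Section 2 is the best possible.

### 5.3 Comments on the achievable region

Select one priority vector for each order of a $K$-bounded system. Theorem 1.1 and the Hahn–Banach theorem show that $P$ is the closed convex hull of these vectors in $\ell^1(E)$. This much of the finite description [6, Theorem 3.4] survives. By Theorem 1.4, the closed convex hull can be strictly larger than the set of all mixtures of the selected vectors.

The difference matters when there are side constraints. In finite models, randomizing among priority policies is then still optimal; see for example [2].

In Section 4.3, enumerate the nonempty lower sets of $\prec^*$ as $S_1,S_2,\dots$, and impose the single linear constraint $\sum_j2^{-j}\sigma_x(S_j)\le0$. Every $x^{(s)}$ is feasible, but by Step 6 the only feasible mixture is $x^{\prec^*}$. That vector is strictly suboptimal for at least one of the two objectives $\pm x_{(1,M)}$.

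## A Proof of the continuity property

The system is $K$-bounded throughout this appendix. We first control the slack when a set is enlarged, and then when a tight set is approximated from inside.

**Lemma A.1** *If $x\in P$ and $S\subseteq T$, then $\sigma_x(T)\le K\sigma_x(S)+Kx(T\setminus S)$.*

**Proof.** Put $c_i=KA_i^S-A_i^T\ge0$ on $S$, and $c_i=0$ elsewhere. Let $\epsilon>0$. By Corollary 2.2 and (C2) there is a $z\in P$ with $S$ and $T$ both tight and $c\cdot z\le c\cdot x+\epsilon$. Rearranging this inequality,

$$\sum_{i\in S}A_i^T(x_i-z_i)\le Ka^S\cdot(x-z)+\epsilon=K\sigma_x(S)+\epsilon.$$

Now $\sigma_x(T)=a^T\cdot(x-z)$, and the terms with $i\in T\setminus S$ contribute at most $Kx(T\setminus S)$. Let $\epsilon\to0$. ■

**Lemma A.2** *Let $x\in P$ and $\sigma_x(S)=0$. If finite sets $F_m$ increase to $S$, then $\liminf_m\sigma_x(F_m)=0$.*

**Proof.** *Step 1: A limiting law.* Pass to a subsequence along which $a^{F_m}\to a'$ pointwise and $b(F_m)\to b'$. Then $1\le a_i'\le K$ on $S$. By dominated convergence,

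$$\sigma_z(F_m)\to a'\cdot z-b'\qquad\text{for every }z\in P. \tag{A.1}$$

It suffices to show that $a'\cdot x\le b'$. Put $c=(K+1)a^S-a'$. This vector is bounded, is at least $1$ on $S$, and vanishes elsewhere.

*Step 2: Comparison vectors.* For each $m$, order $F_m$ by Corollary 2.2, applied to the restriction of $c$ to $F_m$ with $\epsilon=1/m$. Extend this order so that $F_m,F_{m+1},\dots$ and $S$ are all lower sets, and let $z^m$ be a priority vector of the extension. Then $a^S\cdot z^m=b(S)=a^S\cdot x$, and (A.1) gives $a'\cdot z^m=b'$. Therefore

$$a'\cdot x-b'=c\cdot z^m-c\cdot x\qquad\text{for every }m. \tag{A.2}$$

*Step 3: Convergence on the finite parts.* Let $y^m$ equal $z^m$ on $F_m$ and $0$ elsewhere. Along a further subsequence, $y^m$ converges pointwise to some $y\ge0$. Every finite subset of $S$ is eventually contained in $F_m$, so $y$ satisfies its law. By the choice of the order on $F_m$,

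$$c\cdot y^m\le c\cdot x+\frac1m,\qquad c\cdot y^m\le c\cdot y+\frac1m.$$

Fatou's lemma and the first inequality give $c\cdot y\le\liminf_mc\cdot y^m\le c\cdot x<\infty$. The second inequality then gives $c\cdot y^m\to c\cdot y$. By Scheffé's lemma [10], pointwise convergence of nonnegative summable sequences, together with convergence of their sums to the finite sum of the limit, implies convergence in $\ell^1$. Since $c\ge1$ on $S$, we obtain $\|y^m-y\|_1\to0$.

*Step 4: Control of the tails.* For $n\ge m$, the set $F_n$ is tight for $z^m$, and $y$ satisfies its law. So $a^{F_n}\cdot(z^m-y)\le0$. The bounds on the coefficients and $z^m\ge y^m$ give

$$\sum_{i\in F_n}(z_i^m-y_i)^+\le K\sum_{i\in F_n}(y_i-z_i^m)^+\le K\|y-y^m\|_1.$$

Letting first $n$ and then $m$ tend to infinity shows that $\sum_{i\in S}(z_i^m-y_i)^+\to0$. Hence

$$\limsup_mc\cdot z^m\le c\cdot y\le c\cdot x,$$

and (A.2) yields $a'\cdot x\le b'$. ■

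**Proof of Proposition 3.1.** Let $\epsilon>0$. By Lemma A.2 there is a finite $F\subseteq S$ with $\sigma_x(F)\le\epsilon$ and $x(S\setminus F)\le\epsilon$. For large $n$ we have $F\subseteq T_n$, and $x(T_n\setminus F)\to x(S\setminus F)$ by dominated convergence. Lemma A.1 now gives $\limsup_n\sigma_x(T_n)\le2K\epsilon$. ■
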